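\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RH}{\mathbb{RH}_\infty}
\newcommand{\Xl}{\mathcal{X}_l}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Polynomial Storage Functions of Every Degree Can Be\\ Exponentially Conservative in IQC Reachability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for the Sum-of-Squares method of Yin, Packard, Arcak and Seiler, which outer bounds forward reachable sets using integral quadratic constraints (IQCs). The main example is a 2-state, high-frequency, linear parameter varying oscillator with one norm-bounded LTI perturbation. Every outer bound that the method can produce for it grows exponentially with the horizon $T$, whatever the polynomial degree, the filter, and the hard or soft IQC. Yet a non-polynomial $\mathcal C^1$ storage function satisfies the same conditions with a bound independent of $T$. For a version with $n$ states ($n$ a power of two) and a repeated scalar perturbation, the tolerable size of the perturbation is underestimated by a factor of at least $\frac12\sqrt{n/\log(2n)}$ in the high-frequency limit. Finally, we impose the dissipation inequality only on a sublevel set of the storage function. In the 2-state example, with any fixed D-scale filter, a fixed bound on the state over $[0,T]$ then requires degree of order $\sqrt T$, and a 4-state filter attains this order.
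\end{abstract}

\section{Introduction}
An outer bound on the forward reachable set (FRS) of an uncertain system proves safety only if it is small enough to miss the unsafe states. It is therefore important to know whether a poor bound can be repaired by more computation. We study this question for the method of Yin, Packard, Arcak and Seiler \cite{Yin}. Their method describes a perturbation $\Delta$ by an integral quadratic constraint (IQC) \cite{MR}, appends the IQC filter to the plant, and finds a time-dependent polynomial storage function by Sum-of-Squares (SOS) programming. It avoids alternating between the storage function and the SOS multipliers by imposing the dissipation inequality on a prescribed region. This region is the product of a local set of plant states and the whole state space of the filter. The user can tighten the bound by raising the degree or by enlarging the filter.

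We show that both remedies together can leave an exponential gap. Consider
\begin{equation}\label{eq:intro}
\dot x=\bmat{-a&\omega\\-\omega&-a}x+\delta(t)\,l+w,\qquad l=\Delta(x_1),
\end{equation}
where $\delta(t)$ lies in the unit disc, $w$ has bounded energy, and $\Delta$ is linear time invariant (LTI) with $\|\Delta\|_\infty\le1$. Take $a=2/3$ and $\omega$ large. The FRS from the unit disc is bounded uniformly in the horizon $T$, and \cite[Theorem~2]{Yin} proves this with a 4-state filter and a $\mathcal C^1$ storage function. With a polynomial storage function and any IQC, the outer bound has radius at least a constant times $e^{0.04T}$.

The reason is as follows. An LTI contraction answers a unit sinusoid with a sinusoid whose mean absolute value is at most $2/\pi$. The dissipation inequality forces a polynomial storage function for \eqref{eq:intro} to be quadratic in the filter states driven by $l$. Such a function sees only second moments, and it cannot exclude a signal of constant modulus $1/\sqrt2$. The damping $2/3$ lies between these two numbers.

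Several lines of work are related. Finite-horizon IQCs with a terminal cost \cite{SV,HS} extend both the hard IQCs and the treatment of soft IQCs from \cite{FSV} that are used in \cite{Yin}. Our exponential lower bound covers all of them. Other SOS methods impose their inequalities only on sets defined by the storage function \cite{MT,ISM,YSA}, and we give a sharp degree bound for a sublevel set version of \cite{Yin}. The non-quadratic constraints of \cite{JSA} are outside our scope.

On compact sets, polynomial certificates often suffice \cite{Peet,HK}. Global polynomial Lyapunov functions need not exist \cite{AKP}, and regional ones can require exponentially large degree \cite{ZZG}. Gaps between regularity classes of storage functions appear in \cite{RS}. The closest results concern switched linear systems. There, quadratic Lyapunov and storage functions lose a factor that is bounded in terms of the dimension \cite{AS,PEDJ}, while non-quadratic storage functions give exact gains \cite{HH,CC}. These lower bounds and gaps concern time-invariant certificates on a given state space over an infinite horizon. Our exponential bound holds on each finite horizon, even for a compact region of plant states. It allows arbitrary dependence on time and on the plant state, and a filter of any dimension. We know of no earlier lower bound with this uniformity.

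In summary, our contributions are: (i) an obstruction for polynomial plants in which a time varying parameter can disconnect the perturbation (Theorem~\ref{thm:mixed}); (ii) an exponential separation between polynomial and $\mathcal C^1$ storage functions for high-frequency oscillators (Theorems~\ref{thm:lower} and \ref{thm:smooth}), with an unbounded loss of robustness margin for repeated perturbations (Proposition~\ref{prop:margin}); (iii) the sharp order $\sqrt T$ of the degree for \eqref{eq:intro}, when the filter is a fixed D-scale filter and the inequality is imposed on a sublevel set (Theorem~\ref{thm:degree}).

Section~\ref{sec:poly} states the problem and proves the exponential lower bound. Section~\ref{sec:smooth} constructs the non-polynomial storage function. Section~\ref{sec:degree} treats sublevel sets. Section~\ref{sec:examples} computes the thresholds in two examples, and Section~\ref{sec:concl} concludes.

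\subsection{Notation}
The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, the spectral norm is $\|\cdot\|$, and $e_j$ is the $j$th coordinate vector. $\RH$ is the set of proper, stable, real rational transfer matrices. They act on signals from zero initial state. For a function $g$ of $c\in\R^N$ we write
\[
\langle g\rangle:=\frac1{2N}\sum_{j=1}^N\big(g(e_j)+g(-e_j)\big).
\]
We put $J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. For $n$ a power of two, $H_n$ is a normalized Hadamard matrix, that is, an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Logarithms are natural.

\section{Reachability Analysis with Polynomial Storage Functions}\label{sec:poly}
Consider the uncertain system
\begin{equation}\label{eq:plant}
\dot x=f(t,x,l,w,\delta),\qquad v=r(t,x),\qquad l=\Delta(v),\qquad t\in[0,T],
\end{equation}
where $f$ and $r$ are polynomial, $x(0)\in\mathcal X_0$, $\delta(t)\in\mathcal D$, and $\Delta$ belongs to a set $\bD$ of causal operators. The disturbance satisfies $\int_0^t|w|^2<R^2h(t)$ for $t>0$, where $R>0$. We assume only that $0\le h\le1$, $h(T)=1$, and $h(t)>0$ for $t>0$. This covers the energy profiles of \cite{Yin} as well as $h\equiv1$. The FRS is the set of all possible values of $x(T)$.

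A filter $\Psi$ is a system
\[
\dot\psi=A_\psi\psi+B_{\psi1}v+B_{\psi2}l,\qquad z=C_\psi\psi+D_{\psi1}v+D_{\psi2}l,\qquad\psi(0)=0\in\R^{n_\psi}.
\]
Following \cite{SV}, we call $(\Psi,M,Y)$ an IQC for $\bD$ if, for all $\Delta\in\bD$, all square integrable $v$, and $l=\Delta(v)$,
\begin{equation}\label{eq:iqc}
\int_0^tz^\top Mz\,d\tau+\psi(t)^\top Y\psi(t)\ge0,\qquad\forall t\in[0,T].
\end{equation}
Hard IQCs have $Y=0$. Soft IQCs enter \cite{Yin} through \eqref{eq:iqc}, with $Y$ the matrix $Y_{22}$ of \cite[Lemma~1]{Yin}. The extended system has state $X=(x,\psi)$ and inputs $(l,w,\delta)$. We denote its vector field by $F$.

\begin{definition}\label{def:cert}
A $\mathcal C^1$ function $V(t,X)$ \underline{certifies} a set $\Omega$ if there are an IQC $(\Psi,M,Y)$ for $\bD$ and a set $\Xl$ such that, with $\mathcal V:=V-\psi^\top Y\psi$,
\begin{subequations}\label{eq:cert}
\begin{align}
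&\partial_tV+\nabla_XV\cdot F+z^\top Mz\le|w|^2\quad\text{on }[0,T]\times\Xl\times\R^{n_\psi},\ \text{for all }l,\ w,\ \delta\in\mathcal D,\label{eq:a}\\
&V(0,x,0)\le0\quad\text{for all }x\in\mathcal X_0,\label{eq:b}\\
&\mathcal V(t,x,\psi)\le R^2h(t)\ \Rightarrow\ x\in\Xl,\quad\text{for all }t\in[0,T],\label{eq:c}\\
&\mathcal V(T,x,\psi)\le R^2\ \Rightarrow\ x\in\Omega.\label{eq:d}
\end{align}
\end{subequations}
We say that $V$ is \underline{polynomial in $\psi$} if $V(t,x,\cdot)$ is a polynomial for each $(t,x)$.
\end{definition}

These are the conditions of \cite[Theorems~2 and 3]{Yin}. Every feasible point of the programs $sosopt_2$ and $sosopt_3$ of that paper gives a polynomial $V$ satisfying them. Our lower bound applies to plants with the following property.

\begin{assumption}\label{ass}
There is $\delta_0\in\mathcal D$ such that $f(t,x,l,0,\delta_0)$ does not depend on $l$.
\end{assumption}

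Let $\mathcal R$ be the controllable subspace of $(A_\psi,B_{\psi2})$.

\begin{lemma}\label{lem:collapse}
Let Assumption~\ref{ass} hold. Let $V$ be $\mathcal C^1$, polynomial in $\psi$, and satisfy \eqref{eq:a} for $w=0$. Then for all $t\in(0,T)$, $x\in\inter\Xl$ and $\psi$, the polynomial $\zeta\mapsto V(t,x,\psi+\zeta)$ has degree at most two on $\mathcal R$.
\end{lemma}
\begin{proof}
Let $\bar X$ be the trajectory through $(x,\psi)$ at time $t$ with $l=0$, $w=0$, $\delta=\delta_0$. For small $\epsilon>0$ it exists on $[t-\epsilon,t+\epsilon]\subset[0,T]$ and its plant state stays in $\Xl$. For $\zeta\in\mathcal R$, choose a piecewise continuous input $l_\zeta$, linear in $\zeta$, that steers $(A_\psi,B_{\psi2})$ from $0$ at time $t-\epsilon$ to $\zeta$ at time $t$, and back to $0$ at time $t+\epsilon$. By Assumption~\ref{ass}, applying $l_\zeta$ changes neither the plant state nor $v$. Integrating \eqref{eq:a} over the two subintervals gives
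\[
V(t+\epsilon,\bar X(t+\epsilon))+\int_t^{t+\epsilon}z^\top Mz\ \le\ V(t,x,\psi+\zeta)\ \le\ V(t-\epsilon,\bar X(t-\epsilon))-\int_{t-\epsilon}^tz^\top Mz .
\]
The signal $z$ is affine in $\zeta$, so both outer expressions are quadratic in $\zeta$. A polynomial lying between two quadratics has degree at most two.
\end{proof}

We now describe paths that such a storage function cannot exclude, although they need not be trajectories of \eqref{eq:plant}.

\begin{definition}
Let $\Delta_1,\dots,\Delta_N\in\RH$. For a continuous, piecewise $\mathcal C^1$ path $x(\cdot)$, put $v=r(t,x)$ and $L:=[\Delta_1v,\dots,\Delta_Nv]$. The path is \underline{mixed} from $\Delta_1,\dots,\Delta_N$ if, for all but finitely many $t\in[0,T]$, there is an orthonormal basis $c_1,\dots,c_N$ of $\R^N$, which may depend on $t$, such that
\begin{equation}\label{eq:mixed}
\dot x(t)\in\{f(t,x(t),L(t)c,0,\delta):\delta\in\mathcal D\}\qquad\text{for each }c\in\{\pm c_1,\dots,\pm c_N\}.
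\end{equation}
\end{definition}

For constant $c\in\R^N$, let $\psi_c$ and $z_c$ be the state and output of $\Psi$ driven by $(v,Lc)$.

\begin{lemma}\label{lem:average}
Under the hypotheses of Lemma~\ref{lem:collapse}, let $x(\cdot)$ be a mixed path that lies in $\inter\Xl$ on $[0,t_1)$, where $t_1\le T$. Then
\begin{equation}\label{eq:average}
\Big\langle V(t_1,x(t_1),\psi_c(t_1))+\int_0^{t_1}z_c^\top Mz_c\,dt\Big\rangle\le V(0,x(0),0).
\end{equation}
\end{lemma}
\begin{proof}
Put $\phi(t,c):=V(t,x(t),\psi_c(t))+\int_0^tz_c^\top Mz_c$. The difference $\psi_c(t)-\psi_0(t)$ is linear in $c$ and lies in $\mathcal R$. By Lemma~\ref{lem:collapse}, $\phi(t,\cdot)$ has degree at most two for $0<t<t_1$. Wherever $x$ is differentiable, the same is true of $\partial_t\phi(t,\cdot)$, which is a pointwise limit of difference quotients. Write
\[
\partial_t\phi(t,c)=g_0+g_1^\top c+c^\top G_2c.
\]
The average of this function over $\{\pm c_1,\dots,\pm c_N\}$ equals $g_0+\tr G_2/N$ for every orthonormal basis. For the basis in \eqref{eq:mixed}, the chain rule and \eqref{eq:a} give $\partial_t\phi(t,\pm c_i)\le0$. Hence $\frac d{dt}\langle\phi(t,\cdot)\rangle\le0$ for all but finitely many $t$. Integrating gives \eqref{eq:average}.
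\end{proof}

\begin{theorem}\label{thm:mixed}
Let Assumption~\ref{ass} hold. Let $x(\cdot)$ be mixed from $\Delta_1,\dots,\Delta_N$, where $\pm\Delta_j\in\bD$ for all $j$, and let $x(0)\in\inter\mathcal X_0$. If $\Omega$ is certified by a storage function that is polynomial in $\psi$, then $x(T)\in\Omega$.
\end{theorem}
\begin{proof}
Conditions \eqref{eq:b} and \eqref{eq:c} give $\mathcal X_0\subseteq\Xl$, so $x(0)\in\inter\Xl$. Let $t_1>0$ be the first time at which $x(t)\notin\inter\Xl$, or $t_1=T$ if there is none. For $c=\pm e_j$ we have $Lc=\pm\Delta_jv$, so \eqref{eq:iqc} applies. Together with \eqref{eq:average} and \eqref{eq:b}, it yields
\[
\langle\mathcal V(t_1,x(t_1),\psi_c(t_1))\rangle\le0.
\]
Thus $\mathcal V(t_1,x(t_1),\psi)\le0<R^2h(t_1)$ for some $\psi$. By continuity and \eqref{eq:c}, $x(t_1)\in\inter\Xl$. Therefore $t_1=T$, and \eqref{eq:d} gives $x(T)\in\Omega$.
\end{proof}

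\begin{remark}
The three proofs are unchanged if $M$ and $Y$ depend continuously on time.
\end{remark}

\subsection{Application to a family of oscillators}
Let $n\ge2$ be a power of two and $S:=\diag(J,2J,4J,\dots,2^{n/2-1}J)$. Then $e^{\theta S}$ is orthogonal and $2\pi$-periodic. Let $C\in\R^{m\times n}$ be such that $(C,S)$ is observable. For $a,\omega>0$ consider
\begin{equation}\label{eq:osc}
\dot x=(\omega S-aI)x+B(\delta)l+w,\qquad v=Cx,
\end{equation}
with $\mathcal X_0=\{|x|\le1\}$ and $\bD=\{\Delta I_m:\Delta\in\RH\text{ scalar},\ \|\Delta\|_\infty\le1\}$. The parameter is $\delta=(\delta',\delta'')\in\R^n\times\R^m$, and
\[
B(\delta)l:=\delta'\sum_{i=1}^m(\delta_i'')^2l_i,\qquad\mathcal D:=\{|\delta'|^2+2|\delta''|^2\le3\}.
\]
The arithmetic--geometric mean inequality gives $|\delta'||\delta''|^2\le1$ on $\mathcal D$. Also, $\mathcal D$ contains every $(\delta',e_i)$ with $|\delta'|\le1$. Hence
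\begin{equation}\label{eq:ball}
\{B(\delta)l:\delta\in\mathcal D\}=\{b\in\R^n:|b|\le|l|_\infty\}.
\end{equation}
The plant is linear and strictly proper, so the interconnection is well-posed. Assumption~\ref{ass} holds with $\delta_0=0$. Two numbers govern the analysis:
\[
a_*:=\max_{|\zeta|=1}\frac1{2\pi}\int_0^{2\pi}|Ce^{\theta S}\zeta|_\infty\,d\theta,\qquad
a_P:=\max_{o_1,\dots,o_n\ \text{orthonormal}}\ \min_i|Co_i|_\infty .
\]

\begin{example}\label{ex:two}
For $n=2$ and $C=[1\ \ 0]$, the vector $B(\delta)$ ranges over the unit disc, so \eqref{eq:osc} is the system \eqref{eq:intro}. Here $a_*=2/\pi$ and $a_P=1/\sqrt2$.
\end{example}

\begin{lemma}\label{lem:path}
Let $0<\gamma<a_P-a$. For all sufficiently large $\omega$ there are a unit vector $u$ and $\Delta_1,\dots,\Delta_n\in\bD$, with $\|\Delta_j\|_\infty<1$, such that the following holds on every horizon. If $\kappa$ is piecewise constant with values in $[-a,\gamma]$ and $\kappa=-a$ on $[0,1]$, then
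\[
x(t)=\rho(t)e^{\omega tS}u,\qquad\rho(t):=\tfrac12\exp\int_0^t\kappa,
\]
is mixed from $\Delta_1,\dots,\Delta_n$.
\end{lemma}
\begin{proof}
Choose $\epsilon>0$ with $2\sqrt n\|C\|\epsilon\le a_P-a-\gamma$. Let $u^1,\dots,u^n$ be the columns of $H_n$, and put $u:=u^1$. Index the diagonal blocks of $S$ by their frequencies $\nu\in\{1,2,\dots,2^{n/2-1}\}$. All blocks of all the $u^j$ have the same length, so $u^j_\nu=e^{\varphi_{j\nu}J}u_\nu$ for some angles $\varphi_{j\nu}$.

Among the all-pass functions $\pm1$ and $\pm\frac{p-s}{p+s}$, $p>0$, pick $E_{j\nu}$ with $E_{j\nu}(\mathrm i\nu)=e^{\mathrm i\varphi_{j\nu}}$. Put
\[
D_j(s):=\frac1{1+n\mu}\sum_\nu\frac{\mu s}{s^2+\mu s+\nu^2}\,E_{j\nu}(s),\qquad\mu>0.
\]
At $s=\mathrm iy$, the band-pass factor with index $\nu$ has modulus at most $1$. It equals $1$ at $y=\nu$, and it has modulus at most $2\mu$ when $||y|-\nu|\ge\frac12$. Hence $\|D_j\|_\infty<1$, and $D_j(\mathrm i\nu)\to e^{\mathrm i\varphi_{j\nu}}$ as $\mu\to0$.

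Let $g_j$ be the impulse response of $D_j$. The matrix $\int_0^\infty g_j(\tau)e^{-\tau S}d\tau$ has diagonal blocks $\operatorname{Re}D_j(\mathrm i\nu)I+\operatorname{Im}D_j(\mathrm i\nu)J$. So we can fix $\mu$ such that
\begin{equation}\label{eq:interp}
\Big|\int_0^\infty g_j(\tau)e^{-\tau S}u\,d\tau-u^j\Big|\le\epsilon\qquad\text{for all }j.
\end{equation}
Set $\Delta_j(s):=D_j(s/\omega)I_m$. Then
\[
(\Delta_jv)(t)=\rho(t)\,Ce^{\omega tS}\int_0^{\omega t}g_j(\tau)\frac{\rho(t-\tau/\omega)}{\rho(t)}e^{-\tau S}u\,d\tau .
\]
For $t\ge1$, this integral differs from the one in \eqref{eq:interp} by at most
\[
\int_0^\infty|g_j(\tau)|\big(e^{(a+\gamma)\tau/\omega}-1\big)d\tau+\int_\omega^\infty|g_j(\tau)|\,d\tau .
\]
This bound does not depend on $t$ or $\kappa$. It is at most $\epsilon$ for large $\omega$, because $g_j$ decays exponentially. Therefore, for $t\ge1$,
\[
L(t)=\rho(t)C\big(O(t)+E(t)\big),\qquad O(t):=e^{\omega tS}H_n,\qquad\|E(t)\|\le2\sqrt n\,\epsilon .
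\]
Let $o_1,\dots,o_n$ attain $a_P$. The vectors $c_i:=O(t)^\top o_i$ are orthonormal, and $|L(t)c_i|_\infty\ge(a+\gamma)\rho(t)$. On the other hand, $\dot x-(\omega S-aI)x=(\kappa+a)x$. This vector vanishes for $t<1$ and has norm at most $(a+\gamma)\rho(t)$ afterwards. Now \eqref{eq:ball} gives \eqref{eq:mixed}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<a<a_P$ and $0<\gamma<a_P-a$. There is $\omega_0=\omega_0(C,a,\gamma)$ such that the following holds for \eqref{eq:osc} whenever $\omega\ge\omega_0$ and $T\ge1$. Every set $\Omega$ certified by a storage function that is polynomial in $\psi$ satisfies
\[
\sup_{x\in\Omega}|x|\ \ge\ \tfrac12e^{-a}\,e^{\gamma(T-1)} .
\]
The degree, the filter, the IQC and the region $\Xl$ are arbitrary and may depend on $T$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:mixed} to the path of Lemma~\ref{lem:path} with $\kappa=\gamma$ on $(1,T]$.
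\end{proof}

\section{Reachability Analysis with Non-Polynomial Storage Functions}\label{sec:smooth}
If $a<a_*$, the FRS of \eqref{eq:osc} itself grows exponentially. Indeed, let $\zeta$ attain $a_*$, and take $\Delta=I$ and $w=0$. By \eqref{eq:ball}, $x=\rho e^{\omega tS}\zeta$ is a trajectory when $\dot\rho=(|Ce^{\omega tS}\zeta|_\infty-a)\rho$, and it grows at the rate $a_*-a$. We now show that $\mathcal C^1$ storage functions reach this threshold at high frequency.

The matrix $A_0:=S-2C^\top C$ is Hurwitz, since $S$ is skew-symmetric and $(C,S)$ is observable. As the filter we use two copies of an observer for the oscillator, with $\psi=(\xi,\zeta)$:
\begin{equation}\label{eq:filter}
\begin{gathered}
\dot\xi=\omega S\xi+2\omega C^\top(v-C\xi),\qquad\dot\zeta=\omega S\zeta+2\omega C^\top(l-C\zeta),\\
z^\top Mz=\sigma\big(|\xi|^2+K|v-C\xi|^2-|\zeta|^2-K|l-C\zeta|^2\big),\qquad\sigma,K>0.
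\end{gathered}
\end{equation}
This is a hard IQC for $\bD$. A scalar LTI system commutes with the observer, so $(\zeta,l-C\zeta)$ is the componentwise image of $(\xi,v-C\xi)$ under a causal contraction.

\begin{theorem}\label{thm:smooth}
Let $a>a_*$. For all sufficiently large $\omega$ there are $\sigma,K,\epsilon_0>0$ and a positive definite function $U(X)$, positively homogeneous of degree two and with Lipschitz gradient, such that \eqref{eq:osc} and \eqref{eq:filter} satisfy
\begin{equation}\label{eq:strict}
\nabla U\cdot F+z^\top Mz\le|w|^2-\epsilon_0\big(|X|^2+|l|^2+|w|^2\big)\qquad\text{for all }X,\ l,\ w,\ \delta\in\mathcal D .
\end{equation}
With $U_0:=\max_{|x|\le1}U(x,0)$, the function $V=U-U_0$ certifies a ball that contains the FRS and whose radius is independent of $T$.
\end{theorem}
\begin{proof}
We correct a quadratic function by a term of order $1/\omega$, as in classical averaging \cite[Ch.~10]{Khalil}. Write $y=(x,\zeta)$ and choose $\epsilon>0$ with $\lambda:=1-(a_*+2\epsilon)/a>0$. Approximating by a polynomial on the unit sphere and extending homogeneously, we obtain a function $\Gamma$ that is smooth away from $0$, positively homogeneous of degree two, and satisfies
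\[
\epsilon|y|^2\le\Gamma(y)-2|x||C\zeta|_\infty\le2\epsilon|y|^2 .
\]
Define
\[
W(y):=\frac1{2\pi}\int_0^{2\pi}(2\pi-\theta)\,\Gamma(e^{\theta S}x,e^{\theta S}\zeta)\,d\theta .
\]
Then $W$ is positive definite, smooth away from $0$, and positively homogeneous of degree two. In particular it is $\mathcal C^1$ with Lipschitz gradient. Integration by parts and the definition of $a_*$ give
\begin{equation}\label{eq:W}
\nabla W\cdot(Sx,S\zeta)=\frac1{2\pi}\int_0^{2\pi}\Gamma(e^{\theta S}x,e^{\theta S}\zeta)\,d\theta-\Gamma(y)\le(a_*+2\epsilon)|y|^2-2|x||C\zeta|_\infty .
\end{equation}

First let $w=0$ and $\sigma=1$. With $\chi:=\xi-x$, $\eta:=l-C\zeta$ and $b:=-ax+B(\delta)l$, the extended system is
\[
\dot x=\omega Sx+b,\qquad\dot\zeta=\omega S\zeta+2\omega C^\top\eta,\qquad\dot\chi=\omega A_0\chi-b .
\]
Here $|b|$ is at most a constant times $|y|+|\eta|$. Let $P\succ0$ solve $A_0^\top P+PA_0=-I$. For $K'>0$ define the positive definite function
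\[
U:=\frac{|x|^2}a+\frac{W(y)}{a\omega}+\frac{K'}\omega\chi^\top P\chi .
\]
We have
\begin{align*}
\tfrac d{dt}|x|^2/a&\le-2|x|^2+\tfrac2a|x|\big(|C\zeta|_\infty+|\eta|\big),\\
z^\top Mz&\le|x|^2-|\zeta|^2+2|x||\chi|+(1+K\|C\|^2)|\chi|^2-K|\eta|^2 .
\end{align*}
The term $\frac2a|x||C\zeta|_\infty$ is cancelled by \eqref{eq:W}. Adding the remaining terms,
\[
\dot U+z^\top Mz\le-\lambda|y|^2+k|y|(|\eta|+|\chi|)-K|\eta|^2-(K'-1-K\|C\|^2)|\chi|^2+\frac{k'}\omega|(y,\eta,\chi)|^2,
\]
where $k$ is independent of $K,K',\omega$, and $k'$ is independent of $\omega$. Take $K=k^2/\lambda+\lambda/2$ and $K'=1+K\|C\|^2+K$. For $\omega\ge4k'/\lambda$, the right side is at most $-\frac\lambda4|(y,\eta,\chi)|^2$. This is a negative definite form in $(X,l)$.

A nonzero $w$ adds at most a constant times $|X||w|$. Multiplying $U$ and $M$ by a small $\sigma$ therefore gives \eqref{eq:strict}. Conditions \eqref{eq:cert} now hold with $\Xl=\Omega$ any ball containing the projection of $\{U\le U_0+R^2\}$ on the plant states. Integrating \eqref{eq:strict} and using the hard IQC shows that this ball contains the FRS.
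\end{proof}

Suppose $a_*<a<a_P$ and $\omega$ is large. By Theorems~\ref{thm:lower} and \ref{thm:smooth}, on each sufficiently long fixed horizon the SOS bounds do not converge to the best bound allowed by \cite[Theorem~2]{Yin}, even as the degree and the filter order both tend to infinity.

\section{Reachability Analysis on Sublevel Sets}\label{sec:degree}
Lemma~\ref{lem:collapse} uses arbitrarily large filter states. A natural repair is to impose the dissipation inequality on a bounded set of extended states, or only on a sublevel set of $V$ as in \cite{ISM,YSA}. The next definition includes both, for $h\equiv1$ and hard IQCs.

\begin{definition}
A polynomial $V(t,X)$ satisfying \eqref{eq:b} is a \underline{sublevel certificate of radius $\alpha$} if, whenever $t\in[0,T]$ and $V(t,X)\le R^2$, we have $|x|\le\alpha$ and the inequality in \eqref{eq:a} holds for all $l$, $w$ and $\delta\in\mathcal D$.
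\end{definition}

We consider Example~\ref{ex:two} with the D-scale IQCs
\begin{equation}\label{eq:D}
\dot\xi=A_1\xi+b_1v,\qquad\dot\zeta=A_1\zeta+b_1l,\qquad z^\top Mz=\Phi(v,\xi)-\Phi(l,\zeta).
\end{equation}
Here $A_1$ is Hurwitz, $(A_1,b_1)$ is controllable, and $\Phi$ is any positive semidefinite quadratic form. This class contains the IQCs of \cite[Example~1]{Yin}, in minimal realization, as well as \eqref{eq:filter}.

We use two classical growth estimates \cite[Ch.~4]{DL}. If a polynomial $g$ has degree at most $d$ and $|g|\le1$ on $[-1,1]$, then
\begin{equation}\label{eq:growth}
|g(s)|\le\big(|s|+\sqrt{1+|s|^2}\big)^d\le e^{d|s|}\quad(s\in\mathbb C),\qquad|g(s)|\le(2s)^d\quad(s\ge1).
\end{equation}

\begin{lemma}\label{lem:coef}
Let $p(s)=\sum_jp_js^j$ have degree at most $d\ge1$, and let $|p(s)|\le1+s^2$ on $[-d,d]$. Then $|p_j|\le8e^5\,17^j$ for all $j$.
\end{lemma}
\begin{proof}
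Let $q(s):=s^{-1}\sin\big((2d+1)\arcsin\frac s{2d+1}\big)$. This is a polynomial of degree $2d$ with $q(0)=1$ and $|q(s)|\le\min(1,1/|s|)$ on $[-d,d]$. So $|pq^2|\le2$ on $[-d,d]$. By \eqref{eq:growth}, $|pq^2|\le2e^5$ and $|q|\le e^2$ on the complex unit disc. The Schwarz lemma gives $|q(s)-1|\le(1+e^2)|s|\le\frac12$ for $|s|\le1/17$. Thus $|p|\le8e^5$ on this smaller disc, and Cauchy's estimate completes the proof.
\end{proof}

\begin{theorem}\label{thm:degree}
Consider Example~\ref{ex:two} with $2/\pi<a<1/\sqrt2$ and a fixed, sufficiently large $\omega$.
\begin{itemize}
\item[(i)] For every filter $(A_1,b_1)$ in \eqref{eq:D} and every $\alpha>0$ there are $k,T_0>0$ such that, for all $T\ge T_0$ and all $\Phi$, every sublevel certificate of radius $\alpha$ has degree at least $k\sqrt T$ in $X$.
\item[(ii)] For the filter \eqref{eq:filter} there are $\alpha,k'>0$ such that, for all $T\ge1$, there is a sublevel certificate of radius $\alpha$ and degree at most $k'\sqrt T$. It satisfies the dissipation inequality on the fixed ball $|X|\le\alpha$, which contains its sublevel sets $\{V(t,\cdot)\le R^2\}$.
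\end{itemize}
\end{theorem}
\begin{proof}[Proof of (i)]
Suppose that there is a sequence of certificates with degrees at most $d\ge1$, where $T\to\infty$ and $d^2/T\to0$. We extract a quadratic storage function from them and contradict Lemma~\ref{lem:average}. Throughout, $w=0$, and the constants $k_i,r_i,t_1$ do not depend on the member of the sequence.

\emph{Step 1: two basic facts.} Consider a trajectory of the extended system on $[t',t'']\subseteq[0,T]$, and put $I(t):=V(t',X(t'))-\int_{t'}^tz^\top Mz$. Then
\begin{equation}\label{eq:stay}
I\le0\ \text{on }[t',t'']\quad\Longrightarrow\quad V(t,X(t))\le I(t)\ \text{ and }\ |x(t)|\le\alpha\ \text{ on }[t',t''].
\end{equation}
Indeed, $V\le I$ holds up to the first time at which $V=R^2$, so there is no such time.

Next, any state $X'$ can be steered to any state $X''$ in unit time. On the first half of the interval take $B(\delta)=e_2$. Then $x$ corresponds linearly and invertibly to $(v,\dot v)$, and $l$ controls $\ddot v$. The final values of $(v,\dot v)$ set $x$, and smooth variations of $v$ supported in the interior set $\xi$. On the second half take $B(\delta)=0$. Then $(x,\xi)$ moves by a fixed invertible linear map, and $l$ sets $\zeta$. The input $l$ can be chosen linear in $(X',X'')$.

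Fix a state $\hat X$ whose plant component has norm greater than $\alpha$. If $\Phi=0$, steering $0$ to $\hat X$ contradicts \eqref{eq:stay}. So we may divide $V$, $\Phi$ and $R^2$ by $\tr\Phi$ and assume $\tr\Phi=1$. The steering trajectories then satisfy, for some $k_1\ge1$,
\begin{equation}\label{eq:steer}
|X(t)|\le k_1(|X'|+|X''|),\qquad\int|z^\top Mz|\le k_1(|X'|^2+|X''|^2).
\end{equation}

\emph{Step 2: bounds near the origin.} Let $X^0$ be the trajectory from $(e_1,0)$ with $l=0$. Along it, $z^\top Mz=\Phi(v,\xi)\ge0$. By controllability, the entries of $\Psi_0(s):=[1;(sI-A_1)^{-1}b_1]$ are linearly independent. Hence the components of the analytic signal $(v,\xi)=\Psi_0v$ are linearly independent on $[0,1]$. This gives $\int_0^1\Phi(v,\xi)\ge k_0>0$, and \eqref{eq:stay} gives $V(t,X^0(t))\le-k_0$ for $t\ge1$.

Choose $r_0>0$ with $2k_1r_0^2\le k_0$, and $t_1\ge2$ with $|X^0(t)|\le r_0$ for $t\ge t_1-1$. With $k_2:=k_1(r_0^2+|\hat X|^2)$ we have
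\begin{equation}\label{eq:box}
-k_2\le V(t,X)\le0\qquad\text{for }|X|\le r_0,\ t\in[t_1,T-1].
\end{equation}
The upper bound follows from \eqref{eq:stay} and \eqref{eq:steer} by steering $X^0(t-1)$ to $X$. If the lower bound failed, steering $X$ to $\hat X$ would contradict \eqref{eq:stay}.

\emph{Step 3: a quadratic limit.} Put $T':=T-1-t_1$ and
\[
\bar V(X):=\frac1{T'}\int_{t_1}^{T-1}\Big(\frac{V(t,X)+V(t,-X)}2-V(t,0)\Big)dt .
\]
By \eqref{eq:box}, the dissipation inequality holds for $|X|\le r_0$ and $t\in[t_1,T-1]$. Average it over $t$ and over the symmetry $(X,l)\mapsto(-X,-l)$ to get
\[
\nabla\bar V\cdot F+z^\top Mz\le k_2/T'\qquad\text{for }|X|\le r_0.
\]
Steering $0$ to $X$ and $X$ to $0$ then gives $|\bar V(X)|\le k_2/T'+k_1|X|^2$ for $|X|\le r_1:=r_0/k_1$.

Define $Q(X):=(d/r_1)^2\bar V(r_1X/d)$ and $\tau:=k_2d^2/(r_1^2T')$, so that $\tau\to0$. Since $F$ and $z$ are linear in $(X,l)$,
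\begin{equation}\label{eq:Q}
|Q(X)|\le\tau+k_1|X|^2,\qquad\nabla Q\cdot F+z^\top Mz\le\tau\qquad\text{for }|X|\le d .
\end{equation}
The polynomial $Q$ is even and vanishes at $0$. Once $\tau\le k_1$, apply Lemma~\ref{lem:coef} to $Q/k_1$ on each line through $0$. It shows that the quadratic part $Q_2$ of $Q$ is bounded along the sequence, and that $|Q(X)-Q_2(X)|\le k_3|X|^4$ for $|X|\le1/34$. Pass to a subsequence on which $Q_2\to Q_*$ and $\Phi\to\Phi_*$, where $\tr\Phi_*=1$. Let $M_*$ correspond to $\Phi_*$.

Take any trajectory with bounded inputs on an interval $[t',t'']$. Scale $(X,l)$ by a small $\epsilon>0$ and integrate the second inequality in \eqref{eq:Q}:
\[
Q_2(X(t''))-Q_2(X(t'))+\int_{t'}^{t''}z^\top Mz\le\frac{\tau(t''-t')}{\epsilon^2}+k_3\epsilon^2\big(|X(t')|^4+|X(t'')|^4\big).
\]
Take the limit along the subsequence, and then let $\epsilon\to0$. Since the trajectory was arbitrary, $\nabla Q_*\cdot F+z^\top M_*z\le0$ everywhere.

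\emph{Step 4: contradiction.} Let $\gamma>0$ be such that Lemma~\ref{lem:path} holds for our $\omega$, and put $\beta:=\max_j\|\Delta_j\|_\infty<1$. Identify $\Phi_*$ with its matrix. The rational vector $\Phi_*^{1/2}\Psi_0(s)$ is not identically zero, so it is nonzero at $s=\kappa_0+\mathrm i\omega$ for some $\kappa_0\in(0,\gamma]$. Take the path of Lemma~\ref{lem:path} with $\kappa=\kappa_0$ on $(1,t_2)$ and $\kappa=-a$ at all other times.

Apply Lemma~\ref{lem:average} with $V=Q_*$ and $\Xl=\R^2$, and let the final time tend to infinity. All states decay to zero, so
\[
(1-\beta^2)\int_0^\infty\Phi_*(v,\xi)\,dt\le\Big\langle\int_0^\infty z_c^\top M_*z_c\,dt\Big\rangle\le Q_*(x(0),0).
\]
The right side does not depend on $t_2$. On $(1,t_2)$, the signal $\Phi_*^{1/2}(v,\xi)$ is $e^{\kappa_0t}$ times a fixed nonzero sinusoid, plus a decaying transient. So the left side tends to infinity with $t_2$, a contradiction.
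\end{proof}

\begin{proof}[Proof of (ii)]
Take $U$ and $M$ from Theorem~\ref{thm:smooth}. Choose $\alpha\ge1$ with $U>U_0+R^2+4$ for $|X|\ge\alpha$. We use the following form of Jackson's theorem \cite[Theorem~1]{BBL}: a compactly supported $\mathcal C^1$ function with Lipschitz gradient can be approximated on a ball, together with its gradient, within $O(1/d)$ by polynomials of degree $d$. Applying this to a smooth cutoff of $U$ gives polynomials $P_d$ with $|P_d-U|+|\nabla P_d-\nabla U|=O(1/d)$ on $|X|\le3\alpha$. Set
\[
V(t,X):=P_d(X)+\Big(\frac{|X|}{2\alpha}\Big)^{4d}-U_0-2-\frac tT .
\]
The following statements hold for all $d$ above a constant independent of $T$. Condition \eqref{eq:b} is satisfied, and $V>R^2$ for $\alpha\le|X|\le3\alpha$. For $|X|=3\alpha s$ with $s\ge1$, \eqref{eq:growth} gives $|P_d(X)|=O((2s)^d)$, while $(3s/2)^{4d}\ge(5s)^d$. So $V>R^2$ there too.

On $|X|\le\alpha$ we have $|\nabla_XV-\nabla U|=O(1/d)$. By \eqref{eq:strict},
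\[
\partial_tV+\nabla_XV\cdot F+z^\top Mz-|w|^2\le-\frac1T-\epsilon_0|(X,l,w)|^2+O(1/d)\,|(X,l,w)|\le-\frac1T+O(1/d^2).
\]
This is nonpositive once $d$ exceeds a constant times $\sqrt T$.
\end{proof}

Part (ii) bounds the degree of the storage function. We make no claim about the degrees of SOS multipliers that would verify it.

\section{Examples}\label{sec:examples}
In both examples below, Theorem~\ref{thm:lower} gives the exact threshold for polynomial storage functions. For $a>a_P$ and large $\omega$, we exhibit a positive definite quadratic $U$ for which $\dot U+|v|^2-|l|^2$ is bounded by a negative definite form in $(x,l)$ when $w=0$. Scaling as at the end of the proof of Theorem~\ref{thm:smooth} then gives a bound independent of $T$. So at high frequency, no combination of degree and dynamic filter improves on the threshold of the static small gain IQC. Table~\ref{tab} collects the results.

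\begin{table}[h]
\centering
\caption{Damping above which the set is bounded uniformly in $T$, in the limit $\omega\to\infty$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
&Section~\ref{sec:ex1}&Section~\ref{sec:ex2}\\\hline
Exact FRS&$2/\pi$&$a_*\le2\sqrt{\log(2n)/n}$\\\hline
$\mathcal C^1$ storage function, filter \eqref{eq:filter}&$2/\pi$&$a_*$\\\hline
Polynomial storage function in \eqref{eq:cert}, any IQC&$1/\sqrt2$&$1$\\\hline
Quadratic storage function, static IQC&$1/\sqrt2$&$1$\\\hline
\end{tabular}
\end{table}

\subsection{The 2-state oscillator}\label{sec:ex1}
In Example~\ref{ex:two}, take $U=\frac{|x|^2}{2a}+\frac{x_1x_2}{2\omega}$. For $w=0$,
\[
\dot U+x_1^2-l^2\le-\tfrac12|x|^2+\tfrac1a|x||l|-l^2+O(1/\omega)(|x|^2+l^2).
\]
The right side is negative definite when $a>1/\sqrt2=a_P$ and $\omega$ is large. For $a=2/3$ we have $a>2/\pi$ and $a_P-a>0.04$, which gives the statements in the introduction.

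\subsection{Oscillators with a repeated perturbation}\label{sec:ex2}
Take $m=n$ and $C=H_n$. Since $C$ is orthogonal, $a_P=1$, attained by the rows of $C$. With $U=|x|^2$ and $w=0$,
\[
\dot U+|v|^2-|l|^2\le-(2a-1)|x|^2+2|x||l|-|l|^2,
\]
which is negative definite for $a>1$. The true threshold is much smaller for large $n$, because the oscillation keeps the signal spread over many channels for most of each period.

\begin{proposition}\label{prop:margin}
For $C=H_n$ we have $a_*\le2\sqrt{\log(2n)/n}$, and hence $a_P/a_*\ge\frac12\sqrt{n/\log(2n)}$.
\end{proposition}
\begin{proof}
We use the classical Riesz product argument for lacunary sums \cite{Zyg}. Let $\zeta$ attain $a_*$. Each coordinate of $H_ne^{\theta S}\zeta$ has the form $g(\theta)=\sum_\nu b_\nu\cos(\nu\theta+\varphi_\nu)$, where $b_\nu=\sqrt{2/n}\,|\zeta_\nu|$. Thus $\sum_\nu b_\nu^2=2/n$.

By convexity, $e^{by}\le\cosh b+y\sinh b$ for $|y|\le1$. A nonempty product of cosines whose frequencies are distinct powers of two has mean zero. Hence, for $\lambda>0$,
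\[
\frac1{2\pi}\int_0^{2\pi}e^{\pm\lambda g}\,d\theta\le\prod_\nu\cosh(\lambda b_\nu)\le e^{\lambda^2/n}.
\]
Summing over the $n$ coordinates and both signs, Jensen's inequality gives $e^{\lambda a_*}\le2n\,e^{\lambda^2/n}$. Now take $\lambda=\sqrt{n\log(2n)}$.
\end{proof}

After time is rescaled by $a$, the system \eqref{eq:osc} has unit damping and a perturbation of norm at most $1/a$. So $a_P/a_*$ is the factor by which polynomial storage functions underestimate the tolerable size of $\Delta$ at high frequency. It is unbounded in $n$.

\section{Conclusions}\label{sec:concl}
When the dissipation inequality is imposed for all filter states, polynomial storage functions can be exponentially conservative on a finite horizon for every degree and every IQC. In our oscillator examples, the loss comes from the polynomial form of the storage function: at high frequency, a $\mathcal C^1$ function and one hard IQC recover the exact threshold. Bounding the filter state removes the exponential gap in the 2-state example, and with a fixed D-scale filter it costs degree of order $\sqrt T$.

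All our lower bounds use a parameter value that disconnects the perturbation. They do not imply a gap for the aircraft models of \cite{Yin}. We leave open whether the loss of margin can be unbounded with a single non-repeated scalar perturbation, and whether the degree bound of Theorem~\ref{thm:degree} persists when the filter may grow with the horizon.

\begin{thebibliography}{99}

\bibitem{AKP}
A.~A. Ahmadi, M.~Krstic, and P.~A. Parrilo.
A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function.
In {\em IEEE Conference on Decision and Control}, 2011.

\bibitem{AS}
T.~Ando and M.-H. Shih.
Simultaneous contractibility.
{\em SIAM Journal on Matrix Analysis and Applications}, 19:487--498, 1998.

\bibitem{BBL}
T.~Bagby, L.~Bos, and N.~Levenberg.
Multivariate simultaneous approximation.
{\em Constructive Approximation}, 18:569--577, 2002.

\bibitem{CC}
G.~Chesi and P.~Colaneri.
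Homogeneous rational Lyapunov functions for performance analysis of switched systems with arbitrary switching and dwell time constraints.
{\em IEEE Transactions on Automatic Control}, 62, 2017.

\bibitem{DL}
R.~A. DeVore and G.~G. Lorentz.
{\em Constructive Approximation}. Springer, 1993.

\bibitem{FSV}
M.~Fetzer, C.~W. Scherer, and J.~Veenman.
Invariance with dynamic multipliers.
{\em IEEE Transactions on Automatic Control}, 63:1929--1942, 2018.

\bibitem{HK}
D.~Henrion and M.~Korda.
Convex computation of the region of attraction of polynomial control systems.
{\em IEEE Transactions on Automatic Control}, 59:297--312, 2014.

\bibitem{HH}
K.~Hirata and J.~P. Hespanha.
$\mathcal L_2$-induced gain analysis of switched linear systems via finitely parametrized storage functions.
In {\em American Control Conference}, 2010.

\bibitem{HS}
T.~Holicki and C.~W. Scherer.
A dynamic S-procedure for dynamic uncertainties.
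arXiv:2205.05366, 2022.

\bibitem{ISM}
A.~Iannelli, P.~Seiler, and A.~Marcos.
Region of attraction analysis with integral quadratic constraints.
{\em Automatica}, 109:108543, 2019.

\bibitem{JSA}
N.~Junnarkar, P.~Seiler, and M.~Arcak.
Polynomial constraints for robustness analysis of nonlinear systems.
arXiv:2604.01198, 2026.

\bibitem{Khalil}
H.~K. Khalil.
{\em Nonlinear Systems}, third edition. Prentice Hall, 2002.

\bibitem{MT}
A.~Majumdar and R.~Tedrake.
Funnel libraries for real-time robust feedback motion planning.
{\em International Journal of Robotics Research}, 36:947--982, 2017.

\bibitem{MR}
A.~Megretski and A.~Rantzer.
System analysis via integral quadratic constraints.
{\em IEEE Transactions on Automatic Control}, 42:819--830, 1997.

\bibitem{Peet}
M.~M. Peet.
Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions.
{\em IEEE Transactions on Automatic Control}, 54:979--987, 2009.

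\bibitem{PEDJ}
M.~Philippe, R.~Essick, G.~Dullerud, and R.~Jungers.
Extremal storage functions and minimal realizations of discrete-time linear switching systems.
arXiv:1609.05779, 2016.

\bibitem{RS}
L.~Rosier and E.~D. Sontag.
Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control.
{\em Systems \& Control Letters}, 41:237--249, 2000.

\bibitem{SV}
C.~W. Scherer and J.~Veenman.
Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions.
{\em Systems \& Control Letters}, 121:7--15, 2018.

\bibitem{Yin}
H.~Yin, A.~Packard, M.~Arcak, and P.~Seiler.
Reachability analysis using dissipation inequalities for uncertain nonlinear systems.
{\em Systems \& Control Letters}, 142:104736, 2020. arXiv:1808.02585.

\bibitem{YSA}
H.~Yin, P.~Seiler, and M.~Arcak.
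Backward reachability using integral quadratic constraints for uncertain nonlinear systems.
{\em IEEE Control Systems Letters}, 5:707--712, 2021.

\bibitem{ZZG}
Y.~Zhao, T.~Zhao, and T.~Gan.
Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity.
arXiv:2612.03890, 2026.

\bibitem{Zyg}
A.~Zygmund.
{\em Trigonometric Series}, second edition. Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
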